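# THE WORST-CASE EXECUTION LOSS OF GIBBS PATH TILTS

Claude

*Autonomous unpublished manuscript*

## Abstract

Executing the actions of a Gibbs-tilted path law under the true dynamics is generally suboptimal. In a fixed finite Markov decision process, this execution loss is known to be of fourth order in the cost scale, while the relaxation gap is of second order. We prove a separation theorem for every finite model, horizon, and temperature. If the total cost has range at most $R$ times the temperature $\varepsilon$, the execution loss is at most $\cosh(R/2)-1$ times the relaxation gap. We also find the sharp constants in both limits. As $R\to0$, the largest loss is asymptotic to $\varepsilon\kappa^2R^4/128$, where $\kappa\approx0.606$ is defined by an explicit differential equation. As $R\to\infty$, it is asymptotic to $\frac\varepsilon2e^{R/2}$, although the relaxation gap never exceeds $\varepsilon R$. The separation therefore reverses at low temperature. Along the way, we compute the worst-case sum of the two gaps for every $R$ and give the weak-tilt expansion remainders that are uniform over models and horizons.

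## 1 Introduction

Reweighting trajectories by their exponentiated cost changes both the actions and the transitions, and a controller can reproduce only the first change. Anonymous (2026) measures the consequences with two quantities. The *relaxation gap* is the amount by which the tilted law understates the optimal cost. The *execution gap* is the suboptimality of its actions. Theorem 6 of that paper shows that these gaps are $O(\lambda^2)$ and $O(\lambda^4)$ when the costs of one fixed model are scaled by $\lambda\to0$. Its remainders are not asserted to be uniform in the horizon, the temperature, or the model. This leaves a basic question: *how much can execution lose when only the range of the cost is known?*

A three-state example shows that the local picture can mislead. Take temperature one, no stage costs, and states *live*, *won*, *lost* with terminal costs $0,-\log N,\log N$. The last two states are absorbing. In the initial live state, the prior is uniform on two actions. *Quit* leads to the lost state. *Retry* wins with probability $1/N$ and otherwise stays live.

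The partition function of the live state is one at every time, so the tilted policy quits with probability $1/(2N)$. For large $N$ and a sufficiently long horizon, it plays about $2N/3$ rounds and pays about $\log2$ in regularization per round. Its execution gap is thus of order $N$, while the relaxation gap is at most $\log N$.

**Contribution.** Our main result, Theorem 5, is a nonasymptotic separation inequality together with the exact leading constants at high and low temperature. It rests on four results:

- a weak-tilt expansion with absolute constants, which contains the fixed-model theorem (Theorem 1);
- the exact supremum of the fourth-order coefficient (Theorem 2);
- the exact worst-case total gap at every temperature (Theorem 3);
- the exact form of the trade-off between the two gaps (Theorem 4).

## 2 Three Gaps and Their Worst Cases

We use the setting and notation of Anonymous (2026). A *model* consists of a finite horizon $T$, finite state and action sets, an initial law $\mu_0$, kernels $P_t$, a strictly positive action prior $\pi_{0,t}$, a temperature $\varepsilon>0$, and a path cost $\ell=\sum_{t<T}c_t(z_t,a_t)+h(z_T)$. Let $p_0$ be the path law generated by $\mu_0,\pi_0,P$. The objective of a path law $q$ is $\mathbb E_q\ell+\varepsilon\,\mathrm{KL}(q\|p_0)$.

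**Known recursions.** Starting from $V_T=W_T=h$, the executable and free values satisfy

$$e^{-V_t/\varepsilon}=\mathbb E_{\pi_{0,t}}e^{-(c_t+P_tV_{t+1})/\varepsilon},\qquad e^{-W_t/\varepsilon}=\mathbb E_{\pi_{0,t}}\big[e^{-c_t/\varepsilon}P_te^{-W_{t+1}/\varepsilon}\big].$$

Normalizing the summands gives the optimal policy $\pi^C$ and the Gibbs action conditional $\pi^F$, respectively (Levine, 2018; Lefebvre, 2024). Put $J^C=\mathbb E_{\mu_0}V_0$ and $J^F=\mathbb E_{\mu_0}W_0$, and let $J^E$ be the objective of $\pi^F$ run under $P$. The gaps

$$g_{\rm relax}=J^C-J^F,\qquad g_{\rm exec}=J^E-J^C,\qquad g_{\rm total}=g_{\rm relax}+g_{\rm exec}$$

are nonnegative.

**From one model to all models.** Let $\operatorname{osc}\ell$ be the range of $\ell$ on the support of $p_0$. For $R>0$, let $\mathcal M(R)$ contain every model with $\operatorname{osc}\ell\le R\varepsilon$, whatever its size or horizon. Define

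$$\mathsf K(R)=\sup_{\mathcal M(R),\ g_{\rm relax}>0}\frac{g_{\rm exec}}{g_{\rm relax}},\qquad \mathsf L(R)=\sup_{\mathcal M(R)}\frac{g_{\rm exec}}{\varepsilon},\qquad \mathsf G(R)=\sup_{\mathcal M(R)}\frac{g_{\rm total}}{\varepsilon}.$$

## 3 The Weak-Tilt Expansion Is Uniform in the Horizon

The coefficients found by Anonymous (2026) are built from $U_T=h$, $B_T=0$, and

$$U_t=\mathbb E_{\pi_{0,t}}[c_t+P_tU_{t+1}],\qquad M_t=\operatorname{Var}_{P_t}(U_{t+1})+P_tB_{t+1},\qquad B_t=\mathbb E_{\pi_{0,t}}M_t.$$

Write $S=\mathbb E_{p_0}\sum_{t<T}\operatorname{Var}_{\pi_{0,t}}M_t(Z_t,\cdot)$.

One number controls all the remainders. Starting from $Z_0$, reveal $A_0,Z_1,A_1,\dots$ one at a time under $p_0$. Let $\|\ell\|_*$ be the least number that bounds every conditional standard deviation of $\ell$ and every one-step change in its conditional mean. This is a martingale norm of bounded mean oscillation (BMO), and $\|\ell\|_*\le\operatorname{osc}\ell$.

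**Theorem 1 (Uniform weak-tilt expansion).** *There is an absolute constant $C_0$ with the following property. In any model, multiply the costs by $\lambda$ and suppose that $\sigma=|\lambda|\,\|\ell\|_*/\varepsilon\le1/10$. Then*

$$\Big|g^\lambda_{\rm relax}-\frac{\lambda^2}{2\varepsilon}\mathbb E_{\mu_0}B_0\Big|\le C_0\,\varepsilon\sigma^3,\tag{1}$$

$$\Big|\sqrt{g^\lambda_{\rm exec}}-\sqrt{\frac{\lambda^4S}{8\varepsilon^3}}\Big|\le C_0\sqrt\varepsilon\,\sigma^3,\tag{2}$$

*and, at every reachable state and for every action,*

$$\Big|\pi_t^{C,\lambda}-\pi_t^{F,\lambda}+\frac{\lambda^2}{2\varepsilon^2}\pi_{0,t}(M_t-B_t)\Big|\le C_0\,\pi_{0,t}\,\sigma^3.\tag{3}$$

Fixing the model and letting $\lambda\to0$ recovers Theorem 6 of Anonymous (2026); unreachable states are handled by restarting the model there. When $S=0$, (2) gives the degenerate sixth-order bound in the uniform form $g^\lambda_{\rm exec}\le C_0^2\varepsilon\sigma^6$.

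The range of the total cost need not be small. If all $c_t$ and $U_t$ have range at most $m$, orthogonality of martingale increments gives $\|\ell\|_*\le2m\sqrt T$, whereas $\operatorname{osc}\ell$ may grow linearly in $T$.

### 3.1 The largest fourth-order coefficient

**Theorem 2 (Sharp coefficient).** *The equation*

$$w\,n'(w)=\frac{n^2-8n+4+2w(2-n)(2n-1)}{2-n-2w(1-n)},\qquad0<w\le1,\tag{4}$$

*has exactly one solution with values in $[4-2\sqrt3,\,2/3]$. Set $\kappa=n(1)$. Every model satisfies*

$$S\le\kappa^2\Big(\frac{\operatorname{osc}\ell}{2}\Big)^4,$$

*and $\kappa^2$ cannot be replaced by a smaller constant.*

Numerically summing the series solution $0.5359+0.0251w+0.0170w^2+\cdots$ gives $\kappa\approx0.606$. No proof uses these digits.

**Why the horizon matters.** If $T=1$ and $|\ell|\le1$, then $M_0\in[0,1]$, so $S\le1/4<\kappa^2$. One-step problems are therefore not extremal. Our near-extremal models alternate two small moves. The environment occasionally flips the sign of the expected cost, and the prior occasionally stops the process at the nearer extreme cost. Equation (4) describes the best balance between these moves.

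## 4 All Temperatures: One Number Fixes the Trade-off

Define the convex $C^2$ function

$$\psi(y)=\begin{cases}e^{-y}-1+y,&y\le\log2,\\ \tfrac14e^{y}-1+\log2,&y\ge\log2.\end{cases}$$

It has its only minimum $\psi(0)=0$ and tends to infinity on both sides. Hence there are unique $y_-<0<y_+$ with $y_+-y_-=R$ and $\psi(y_-)=\psi(y_+)$.

**Theorem 3 (Exact worst-case total gap).** *For every $R>0$, $\mathsf G(R)=\psi(y_\pm)$. Moreover,*

$$\tfrac12e^{R/2}-R-1\le\mathsf G(R)\le\cosh(R/2)-1.\tag{5}$$

The next result describes how much of the total gap can be execution loss. For $c\ge1$, let $\phi_c(d)=c(1-e^{-d})-d$. This function is concave and increases on $[0,\log c]$.

**Theorem 4 (Loss frontier).** *Fix $R>0$ and omit it from the notation. For every $d\ge0$,*

$$\sup\Big\{\frac{g_{\rm exec}}\varepsilon:\ \text{models in }\mathcal M(R)\text{ with }g_{\rm relax}\le\varepsilon d\Big\}=\phi_{1+\mathsf K}\big(\min\{d,\log(1+\mathsf K)\}\big).\tag{6}$$

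*Furthermore,*

$$\mathsf L=\mathsf K-\log(1+\mathsf K),\qquad\max\{\mathsf G/2,\ \mathsf G-1\}\le\mathsf K\le\mathsf G.\tag{7}$$

Thus the best relative bound determines the best absolute bound. At every temperature, the explicit function $\mathsf G$ gives $\mathsf K$ both within a factor of two and within an additive one.

### 4.1 Sharp separation and its reversal

**Theorem 5 (Horizon-free separation).** *For every $R>0$ and every model in $\mathcal M(R)$,*

$$g_{\rm exec}\le\big(\cosh\tfrac R2-1\big)\,g_{\rm relax},\qquad g_{\rm exec}\le\varepsilon\big(\cosh\tfrac R2-1-\log\cosh\tfrac R2\big).\tag{8}$$

*As $R\to0$, the best possible constants satisfy*

$$\mathsf K(R)=\frac{\kappa R^2}{8}+O(R^3),\qquad\mathsf L(R)=\frac{\kappa^2R^4}{128}+O(R^5).\tag{9}$$

*As $R\to\infty$,*

$$\mathsf K(R)=\tfrac12e^{R/2}+O(R),\qquad\mathsf L(R)=\tfrac12e^{R/2}+O(R),\tag{10}$$

*so both inequalities in (8) are asymptotically sharp in this limit.*

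**Why the order reverses.** Both $J^C$ and $J^F$ lie between the extreme path costs, so $g_{\rm relax}\le\varepsilon R$. The value $J^E$ has no such bound. During execution, the tilted actions lower the free value on average, and the physical transitions raise it again. A model can hold the free value near the middle of its range, where either end is exponentially hard to reach. The policy pays for regularization throughout that wait.

## 5 Positioning, Limitations, and Conclusion

**Earlier results and new ones.** The closest work is Anonymous (2026). The three gaps, the coefficients $B$ and $M$, the fixed-model orders, and the use of identity (14) below come from that paper. It builds on the study of optimistic inference (Levine, 2018; Arriojas et al., 2023; Lefebvre, 2024) and on residual soft values (Adamczyk et al., 2023). We add uniform remainders, bounds at all temperatures, and matching extremal models.

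Messerer et al. (2024) and Homburger et al. (2025) obtain local fourth-order losses for smooth predictive control. Paster et al. (2022) and Brandfonbrener et al. (2022) show that conditioning on outcomes can lose unregularized return in stochastic environments. Liu (2026a, Lemma 3) bounds the loss caused by a *pessimistic* reward perturbation by twice its expected sum under the optimal policy. The Gibbs perturbation has the opposite sign. The analogous bound would imply $\mathsf K\le2$, which (10) rules out.

**Sources of the methods.** The proof of Theorem 1 adapts small-BMO arguments for quadratic backward equations (Tevzadze, 2008; Kramkov and Pulido, 2014) and classical energy and reverse Hölder inequalities (Garsia, 1973; Kazamaki, 1994). Liu (2026b) uses a related martingale argument to sum action variances in regularized control. Theorems 2 and 3 use the Bellman function method of Burkholder (1984). Building such functions from line segments is standard (Ivanisvili et al., 2023), and alternating two kinds of averaging recalls the bi-martingales of Aumann and Hart (1986).

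**Scope and limitations.** The models are finite and their dynamics are known. At intermediate $R$, we bracket $\mathsf K$ by (7) but do not compute it. The extremal constructions use growing horizons, so a fixed horizon may allow better constants. The exponential loss comes from the regularization term, since expected task costs differ by at most $\varepsilon R$.

**Conclusion.** The fourth-order smallness of execution loss holds uniformly over all models whose cost range is small relative to the temperature. When that ratio is large, execution loss can be exponentially larger than the relaxation gap. The worst-case constants are now known in both regimes.

## A Identities on Trees

A *tree* is a finite rooted tree with a real cost at each leaf. Each internal node is a *decision* node or a *chance* node and carries a strictly positive law $p$ on its children.

From each initial state, a model unfolds into the tree of its possible histories. Histories ending in a nonterminal state are decision nodes, and those ending in an action are chance nodes. Complete paths are leaves with cost $\ell/\varepsilon$. Conversely, inserting one-child nodes turns any tree into a model with $\varepsilon=1$ and terminal costs only. Such insertions change none of the quantities below.

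For a function $X$ on nodes, let $X'$ be its value at a random child. At leaves, set $U=V=W$ equal to the cost and $B=S=g=0$. At internal nodes, set $U=\mathbb E_pU'$ and $e^{-W}=\mathbb E_pe^{-W'}$, and use the following recursions. Here $\mathbb E_F$ averages under $\pi^F=p\,e^{W-W'}$.

| Chance node | Decision node |
|---|---|
| $V=\mathbb E_pV'$ | $e^{-V}=\mathbb E_pe^{-V'}$ |
| $g+W=\mathbb E_p(g'+W')$ | $g=\mathbb E_F\,g'$ |
| $B=\mathbb E_pB'+\operatorname{Var}_pU'$ | $B=\mathbb E_pB'$ |
| $S=\mathbb E_pS'$ | $S=\mathbb E_pS'+\operatorname{Var}_pB'$ |

These are the recursions of Sections 2 and 3, with past costs included in $U,V,W$. At a chance node, $B$ is the quantity $M_t$. Since $\log(\pi^F/p)=W-W'$, the sum $g+W$ obeys the policy-evaluation recursion of $\pi^F$.

Put $\Delta=V-W$ and $\Lambda=g-\Delta$. The root values of $\Delta,\Lambda,g$, averaged over $\mu_0$, are $g_{\rm relax}/\varepsilon$, $g_{\rm exec}/\varepsilon$, and $g_{\rm total}/\varepsilon$. Substitution and Jensen's inequality give

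$$\text{chance:}\quad\Lambda=\mathbb E_p\Lambda',\qquad\Delta\ge\mathbb E_p\Delta';\tag{11}$$

$$\text{decision:}\quad e^{W}=\mathbb E_Fe^{W'},\qquad e^{-\Delta}=\mathbb E_Fe^{-\Delta'},\qquad\pi^C=\pi^Fe^{\Delta-\Delta'};\tag{12}$$

$$\text{decision:}\quad\Lambda=\mathbb E_F\Lambda'+\big(\mathbb E_F\Delta'+\log\mathbb E_Fe^{-\Delta'}\big).\tag{13}$$

In particular, $\Delta,\Lambda\ge0$ at every node.

Finally, for a finite law $q$ and a variable $Y$, Taylor's formula gives

$$\mathbb E_qY+\log\mathbb E_qe^{-Y}=\int_0^1(1-u)\operatorname{Var}_{q_u}Y\,du,\qquad q_u\propto q\,e^{-uY}.\tag{14}$$

If $e^{-a}\le q_u/p\le e^a$ for all $u\in[0,1]$, this quantity lies between $\frac12e^{-a}\operatorname{Var}_pY$ and $\frac12e^{a}\operatorname{Var}_pY$. This follows from $\operatorname{Var}Y=\min_c\mathbb E(Y-c)^2$.

## B Proofs of the Main Results

### B.1 Proof of Theorem 1

Work on one tree, with leaf costs $\lambda\ell/\varepsilon$. Averaging over $\mu_0$ preserves (1), and the triangle inequality in $L^2(\mu_0)$ preserves (2). The case $\sigma=0$ is trivial. All implied constants in this proof are absolute.

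Let $\mathbb E^v$ refer to the walk $v_0=v,v_1,\dots$ that follows $p$ to a leaf. For $f$ vanishing at leaves, put

$$\mathcal Pf(v)=\mathbb E^v\sum_kf(v_k),\qquad[f]=\max_v\mathcal P|f|(v).$$

Write $\nu_X=\operatorname{Var}_pX'$, and define the seminorm

$$\|X\|=\max\big\{[\nu_X]^{1/2},\ \max|X'-\mathbb E_pX'|\big\},$$

where the inner maximum runs over all edges. By the definition of $\sigma$, we have $\|U\|\le\sigma$.

**Step 1: energy inequalities.** For $f\ge0$ and a nonnegative adapted sequence $Y_k$,

$$\mathbb E^v\sum_kY_kf(v_k)\le[f]\,\mathbb E^v\max_kY_k.\tag{15}$$

Indeed, let $Y_k^*=\max_{j\le k}Y_j$ and $Y^*_{-1}=0$. The sum on the left is at most $\sum_j(Y_j^*-Y_{j-1}^*)\sum_{k\ge j}f(v_k)$, and we condition the $j$th term on the history at time $j$.

Taking $Y_k=\sum_{j\le k}f(v_j)$ yields

$$\mathbb E^v\Big(\sum_kf(v_k)\Big)^2\le2[f]\,\mathcal Pf(v).\tag{16}$$

For signed $f$ and $X=\mathcal Pf$, orthogonality of martingale increments shows that $\mathcal P\nu_X(v)$ is the variance of $\sum_kf(v_k)$. Applying (16) to $|f|$ and using $|X|\le[f]$, we get

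$$\|\mathcal Pf\|\le2[f].\tag{17}$$

**Step 2: bounds on the values.** Put $j_X=\mathbb E_pX'+\log\mathbb E_pe^{-X'}$, and let $\mathbf 1_D$ indicate decision nodes. The recursions read

$$W=U-\mathcal Pj_W,\qquad V=U-\mathcal P(\mathbf 1_Dj_V).$$

Let $X$ be $V$ or $W$, and suppose that $\|X\|\le2\sigma$. Then (14) with $a=4\sigma\le0.4$ gives $0\le j_X\le\nu_X$. By (17), $\|X-U\|\le8\sigma^2$, so $\|X\|\le\sigma+8\sigma^2<2\sigma$.

The same implication holds when all costs are multiplied by $u\in[0,1]$. The norm $\|X\|$ is continuous in $u$ and vanishes at $u=0$, so it never reaches $2\sigma$. Therefore

$$\|V\|,\|W\|\le2\sigma,\qquad\|V-U\|,\|W-U\|\le8\sigma^2,\qquad\|\Delta\|\le16\sigma^2.$$

**Step 3: relaxation and policies.** Let $r_X=j_X-\nu_U/2$. By (14) and Cauchy–Schwarz,

$$|r_X|\le\tfrac12(e^{4\sigma}-1)\nu_X+\tfrac12\sqrt{\nu_{X-U}\,\nu_{X+U}}.$$

Applying Cauchy–Schwarz along the walk gives

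$$[r_X]\le O(\sigma)\|X\|^2+\tfrac12\|X-U\|\,\|X+U\|=O(\sigma^3).$$

Since $B=\mathcal P((1-\mathbf 1_D)\nu_U)$, we have $\Delta-B/2=\mathcal P(r_W-\mathbf 1_Dr_V)$. Hence

$$\max|\Delta-B/2|+\|\Delta-B/2\|=O(\sigma^3),\tag{18}$$

which proves (1).

Also $0\le B\le\sigma^2$ and $\pi^F=p(1+O(\sigma))$. Substituting these facts and (18) into $\pi^C-\pi^F=\pi^F(e^{\Delta-\Delta'}-1)$ proves (3).

**Step 4: the change of law.** Let $\mathbb E$ and $\widetilde{\mathbb E}$ refer to the reference and executed walks from the root. Let $Q_k$ be their likelihood-ratio martingale, with final value $Q$. Put $\chi=\mathbf 1_D\operatorname{Var}_p(e^{W-W'})$.

Because $W-W'\le2\sigma$, we have $\chi\le e^{4\sigma}\nu_W$ and thus $[\chi]\le6\sigma^2$. By (15) and Doob's $L^2$ inequality,

$$\mathbb EQ^2-1=\mathbb E\sum_kQ_k^2\chi(v_k)\le24\sigma^2\,\mathbb EQ^2.$$

As $\sigma\le1/10$, it follows that $\mathbb E(Q-1)^2\le32\sigma^2$.

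**Step 5: execution loss.** Let $A=\sum_k(\mathbf 1_D\nu_\Delta)(v_k)$. Then $\mathbb EA=O(\sigma^4)$, and (16) gives $\mathbb EA^2=O(\sigma^4)\,\mathbb EA$. By Step 4 and Cauchy–Schwarz,

$$|\widetilde{\mathbb E}A-\mathbb EA|=O(\sigma^3)\sqrt{\mathbb EA}.$$

Consequently,

$$\sqrt{\widetilde{\mathbb E}A}=\sqrt{\mathbb EA}+O(\sigma^3)=\tfrac12\sqrt S+O(\sigma^3).$$

The second equality uses (18), the identity $S=\mathcal P(\mathbf 1_D\nu_B)$, and the $L^2$ triangle inequality.

Now apply (14) to the last term of (13). The interpolating laws are proportional to $p\,e^{-(1-u)W'-uV'}$, so we may take $a=4\sigma$. Summing gives $\Lambda=\frac12(1+O(\sigma))\widetilde{\mathbb E}A$ at the root. Since $\widetilde{\mathbb E}A=O(\sigma^4)$, we obtain $\sqrt\Lambda=\sqrt{S/8}+O(\sigma^3)$, which is (2). □

### B.2 Proof of Theorem 2

By translation, scaling, and averaging over $\mu_0$, it suffices to find $\sup S$ over trees with costs in $[-1,1]$. Since $B$ is at most the conditional variance of the cost, the pair $(x,b)=(U,B)$ lies in

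$$\Omega=\{(x,b):b\ge0,\ x^2+b\le1\}.$$

Put $s=1-x^2-b$. The map $(x,b)\mapsto(x,s)$ is a smooth involution of the convex set $\Omega$. The recursions of Appendix A take the following form.

- At a decision node, $(x,\,b,\,S+b^2)$ is the average of its values at the children.
- At a chance node, $(x,\,s,\,S)$ is the average of its values at the children.

We construct a function with the two corresponding concavity properties.

**Step 1: the switching curve.** On the strip $0\le w\le1$, $4-2\sqrt3\le n\le2/3$, the denominator in (4) is at least $n$. The numerator is positive on the lower edge for $w>0$, and equals $8(w-1)/9$ on the upper edge. The solution started on the lower edge at $w=1/k$ therefore stays in the strip up to $w=1$. By Arzelà–Ascoli on compact subsets of $(0,1]$, a subsequence converges to a solution on $(0,1]$. Fix any solution in the strip and put $\kappa=n(1)$.

For $y\in[0,1)$, write $w=1-y$ and $n=n(w)$, and set

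$$\beta=2y+wn,\qquad\bar b=w\beta,\qquad\bar s=1-y^2-\bar b=w^2(1-n),\qquad\omega=2y\beta.$$

The denominator in (4) equals $m:=\beta-yn=2y+n(1-2y)$, and the numerator equals $(2-n)m-2\beta n$. With dots denoting $d/dy$, we have $\dot\beta=2-n-wn'(w)$. Thus (4) gives

$$\dot\beta=\frac{2\beta n}{m},\qquad\dot\omega=\frac{2\beta(\beta+yn)}{m},\qquad\dot{\bar s}=-\frac{wn(\beta+yn)}{m}.\tag{19}$$

So $\beta$ increases from $\kappa$ to $2$, and $\bar s$ decreases from $1-\kappa$ to $0$.

Define $F_1$ on $(0,1-\kappa]$ and $F_2$ on $[\kappa,2)$ by

$$F_1(\bar s)=\bar b^2+(\bar s-w^2)\omega,\qquad wF_2(\beta)=F_1(\bar s)+\bar b^2.\tag{20}$$

We claim that

$$F_1'(\bar s)=\omega,\qquad F_1''(\bar s)=-\frac{2\beta}{wn},\qquad F_2'(\beta)=2\bar b-\omega,\qquad F_2''(\beta)=-\frac{4y}{n}.\tag{21}$$

The $y$-derivative of $F_1(\bar s)$ is

$$2\bar b(-2y-\dot{\bar s})+(\dot{\bar s}+2w)\omega-w^2n\dot\omega.$$

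This equals $\omega\dot{\bar s}$, because $2y\bar b=w\omega$ and $w^2n\dot\omega=-2\bar b\dot{\bar s}$. The first formula in (21) follows, and (19) then gives the second.

Differentiating the second equation in (20) gives

$$-F_2+wF_2'\dot\beta=-2y\omega+(2\bar b-\omega)(w\dot\beta-\beta).$$

Equation (20) also gives $F_2=\beta(2\bar b-\omega)+2y\omega$, which proves the third formula. Finally, $2\bar b-\omega=2\beta(1-2y)$, so $F_2''=2(1-2y)-2m/n=-4y/n$.

Set $F_1(0)=0$, which is its limit there. Extend $F_2$ by $F_2(r)=2\kappa r$ on $[0,\kappa]$. By (20) and (21) at $y=0$, the extension is $C^2$. It is also bounded and concave.

**Step 2: the Bellman function.** Set $\mathcal B(\pm1,0)=0$ and, for $|x|<1$,

$$\mathcal B(x,b)=\begin{cases}F_1(1-x^2-b),&b\ge\bar b(|x|)\quad\text{(upper region)},\\[3pt] (1-|x|)\,F_2\big(b/(1-|x|)\big)-b^2,&b\le\bar b(|x|)\quad\text{(lower region)}.\end{cases}$$

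By (20), $\mathcal B$ is continuous on $\Omega$. It vanishes when $b=0$, and $\mathcal B(0,\kappa)=\kappa^2$. Near each point $(0,b)$ with $b<\kappa$ it equals $2\kappa b-b^2$, so it is $C^2$ inside both regions.

On the interface $b=\bar b(|x|)$, both formulas have $b$-derivative $-\omega$. Their values agree along this graph, so their gradients agree there for $x\ne0$. At $(0,\kappa)$, both gradients tend to zero by (21).

The second derivatives on either side are bounded on compact subsets of the interior of $\Omega$, and the interface is a locally Lipschitz graph. Hence $\nabla\mathcal B$ is locally Lipschitz in the interior. Concavity may therefore be checked by computing second derivatives off the interface.

**Step 3: two concavities.** We show that $\mathcal B+b^2$ is concave in $(x,b)$ and that $\mathcal B$ is concave in $(x,s)$. Since $\beta=wn+2y$, Cauchy–Schwarz gives, for $y>0$,

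$$(\alpha_1+\alpha_2)^2\le\beta\Big(\frac{\alpha_1^2}{wn}+\frac{\alpha_2^2}{2y}\Big).\tag{22}$$

*Upper region.* Concavity of $\mathcal B$ in $(x,s)$ follows from $F_1''<0$. Write $s=\bar s(y)$, where $y>|x|$. The second derivative of $\mathcal B+b^2$ in the $(x,b)$-direction $(\xi,\eta)$ is

$$-\frac{2\beta}{wn}(2x\xi+\eta)^2-4y\beta\xi^2+2\eta^2.$$

This is nonpositive by (22) with $\alpha_1=2x\xi+\eta$ and $\alpha_2=-2x\xi$, since $x^2\le y^2$.

*Lower region.* By symmetry, take $x>0$. The function $\mathcal B+b^2$ is the perspective of the concave function $F_2$, so it is concave in $(x,b)$.

Put $r=b/(1-x)$. Along a straight line in $(x,s)$, let $\xi,\eta$ be the velocities of $x,b$. Then $b$ has acceleration $-2\xi^2$, and the second derivative of $\mathcal B$ is

$$\frac{F_2''(r)}{1-x}(\eta+r\xi)^2-2\eta^2+2\big(2b-F_2'(r)\big)\xi^2.\tag{23}$$

If $r\le\kappa$, then $F_2''(r)=0$ and $F_2'(r)=2\kappa\ge2b$, so (23) is nonpositive.

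Otherwise $r=\beta(y)$ with $0<y\le x$. Then $1-x\le w$ and $b\le\bar b(y)$. By (21), expression (23) is at most

$$-\frac{4y}{wn}(\eta+\beta\xi)^2-2\eta^2+4y\beta\xi^2.$$

This is nonpositive by (22) with $\alpha_1=\eta+\beta\xi$ and $\alpha_2=-\eta$.

Both concavities extend to the boundary by continuity. Induction from the leaves, using the two averaging rules, gives $S\le\mathcal B(U,B)$. The point $(0,\kappa)$ is an interior critical point of $\mathcal B$, so concavity in $(x,s)$ makes it a global maximum. Thus $S\le\kappa^2$.

**Step 4: sharpness.** Every $(x,b)\in\Omega$ is the root pair $(U,B)$ of some tree: take one chance node whose leaf costs have mean $x$ and variance $b$. Let $S^*(x,b)$ be the supremum of $S$ over trees with that root pair. It is even in $x$, and $0\le S^*\le\mathcal B$. Define

$$D(y)=(\mathcal B-S^*)(y,\bar b(y)).$$

Fix $a\in(0,1)$ and let $0\le y<y+\delta\le a$, with $\delta$ small. The constants below depend on $a$ but not on $y$ or $\delta$. Consider

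$$\zeta\longmapsto1+\zeta-\frac{\bar s(y)}{1-\zeta}.$$

At $\zeta=y$, this function has value $\beta(y)$ and derivative $n>1/2$. At $\zeta=y+\delta$, it is smaller than $\beta(y+\delta)$, because $\bar s$ decreases. Since $\beta(y+\delta)=\beta(y)+O(\delta)$, it equals $\beta(y+\delta)$ at some $\zeta>y+\delta$ with $\zeta=y+O(\delta)$. Put

$$b_\zeta=1-\zeta^2-\bar s(y)=(1-\zeta)\beta(y+\delta).$$

The point $(\zeta,b_\zeta)$ lies in the lower region, as $\beta(y+\delta)<\beta(\zeta)$.

A chance node with children at $(\pm\zeta,b_\zeta)$ and probabilities $(1\pm y/\zeta)/2$ has root pair $(y,\bar b(y))$. Hence

$$S^*(y,\bar b(y))\ge S^*(\zeta,b_\zeta).$$

The $x$-derivative of $\mathcal B$ at fixed $s$ vanishes on the interface, and $\nabla\mathcal B$ is locally Lipschitz. Therefore

$$\mathcal B(y,\bar b(y))=\mathcal B(\zeta,b_\zeta)+O(\delta^2).$$

Next let $\theta=(1-\zeta)/(1-y-\delta)\in(0,1)$. Form a decision node that moves to $(y+\delta,\bar b(y+\delta))$ with probability $\theta$, and otherwise to a leaf of cost $1$. Its root pair is $(\zeta,b_\zeta)$. The function $\mathcal B+b^2$ is affine on the segment joining the two children, so

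$$(\mathcal B-S^*)(\zeta,b_\zeta)\le\theta D(y+\delta).$$

Together these estimates give $D(y)\le D(y+\delta)+O(\delta^2)$. Sum over an equally spaced partition of $[0,a]$ and let its mesh tend to zero. This yields $D(0)\le D(a)\le F_1(\bar s(a))$. Letting $a\to1$ gives $D(0)=0$, so $\sup S=\kappa^2$.

The argument applies to every solution of (4) in the strip, so all such solutions have the same value at $w=1$. The equation is regular for $w>0$, and hence they coincide. □

### B.3 Proof of Theorem 3

Put $a=\log2$ and $\gamma=\psi(y_\pm)$. It suffices to treat trees, and we translate the costs into $[y_-,y_+]$. Define the deficit $D=\gamma-g-\psi(W)$ at each node.

**Step 1: upper bound.** As a function of $r=e^{-y}$, the expression $\psi(y)-y$ equals $r-1$ for $r\ge1/2$ and $1/(4r)+\log r-1+a$ for $r\le1/2$. As a function of $r=e^y$, the expression $\psi(y)$ equals $1/r-1+\log r$ for $r\le2$ and $r/4-1+a$ for $r\ge2$. Both functions are $C^1$ with piecewise nonnegative second derivative, so both are convex.

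At a chance node, $g+W$ and $e^{-W}$ average under $p$. The first convexity gives $D\ge\mathbb E_pD'$. At a decision node, $g$ and $e^W$ average under $\pi^F$. The second convexity gives $D\ge\mathbb E_FD'$.

Since $D\ge0$ at the leaves, $D\ge0$ everywhere, and so $g\le\gamma$. Note also that $D=\mathbb E_pD'$ at any chance node whose children all have $W'\le a$.

**Step 2: lower bound.** Leaves of cost $y_\pm$ have zero deficit. If $y_+\le a$, join two such leaves by a chance node weighted so that $W=0$. It has $g=\gamma$.

Suppose now that $y_+>a$, and fix a small $\delta>0$. Let $\mathcal T_0$ be a leaf of cost $a$. Given a tree $\mathcal T_k$ with root value $W=a$, build $\mathcal T_{k+1}$ in two moves.

1. Join $\mathcal T_k$ and a leaf $y_-$ by a chance node weighted so that $W=a-\delta$.
2. Join that node and a leaf $y_+$ by a decision node weighted so that $W=a$.

By (12), $\pi^F$ gives the new leaf $y_+$ probability

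$$\theta=\frac{2-2e^{-\delta}}{e^{y_+}-2e^{-\delta}},$$

which is bounded below by a positive multiple of $\delta$.

The function $e^y/4-1+a$ averages exactly at the decision node. It agrees with $\psi$ at $a$ and $y_+$, and differs from $\psi$ by $O(\delta^2)$ at $a-\delta$. The root deficits therefore satisfy

$$D_{k+1}\le(1-\theta)D_k+O(\delta^2),$$

so $\limsup_kD_k=O(\delta)$. Finally, join $\mathcal T_k$ and a leaf $y_-$ by a chance node with $W=0$. This tree has $g\ge\gamma-D_k$. Letting $k\to\infty$ and then $\delta\to0$ proves $\mathsf G(R)=\gamma$.

**Step 3: the estimates (5).** Put $u=-y_-$ and $H=1+\gamma=e^u-u$. On either branch of $\psi$ we have $e^{y_+}\le4H$. Thus $e^R\le4H(H+u)\le4(H+R)^2$, which is the lower estimate.

For the upper estimate, suppose first that $y_+\le a$. Hoeffding's lemma, applied to the one-node tree of Step 2, gives $\gamma\le R^2/8\le\cosh(R/2)-1$.

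If $y_+>a$, then $H>\frac12+a$ and

$$e^R=4(H+u)(H-a)=4H^2+4f(u),\qquad f(u)=e^u(u-a)-u^2.$$

The claim $H\le\cosh(R/2)$ is therefore equivalent to $4f(u)+2+e^{-R}\ge0$. The function $f$ increases on $[0,\infty)$, because

$$f'(u)\ge(1+u)(u+0.3)-2u>0.$$

If $u\ge a$, then $f(u)\ge-a^2>-1/2$, which suffices.

If $u<a$, then $H<2-a$, so $e^R<8(2-2a)<5$. Moreover, $e^{0.56}-0.56<\frac12+a<H$ forces $u>0.56$. Hence $f(u)>f(0.56)>-0.55$, and $4f(u)+2+e^{-R}>-2.2+2+0.2=0$. □

### B.4 Proof of Theorem 4

All trees in this proof have cost range at most $R$.

**Step 1: a threshold property.** Let $c\ge1$. We claim that a tree with $g>c(1-e^{-\Delta})$ at its root has a subtree that satisfies the same inequality and also $\Delta>\log c$.

Choose a smallest subtree satisfying the inequality. It is not a leaf. Its root is not a decision node, since there both $g$ and $1-e^{-\Delta}$ average under $\pi^F$. So its root is a chance node.

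The inequality is equivalent to $\Lambda>\phi_c(\Delta)$. By (11), minimality, and concavity,

$$\phi_c(\Delta)<\Lambda=\mathbb E_p\Lambda'\le\mathbb E_p\phi_c(\Delta')\le\phi_c(\mathbb E_p\Delta').$$

But $0\le\mathbb E_p\Delta'\le\Delta$, and $\phi_c$ increases on $[0,\log c]$. Hence $\Delta>\log c$, as claimed. In particular, this subtree has $g>c-1$.

**Step 2: the best constant.** Taking $c=1+\mathsf G$ in Step 1 shows that every tree satisfies $g\le(1+\mathsf G)(1-e^{-\Delta})$. Let $C$ be the least constant such that $g\le C(1-e^{-\Delta})$ for every tree. Since $\Delta\le g$, trees with $g$ approaching $\mathsf G$ give

$$\max\{1+\mathsf G/2,\ \mathsf G\}\le\frac{\mathsf G}{1-e^{-\mathsf G}}\le C\le1+\mathsf G.\tag{24}$$

Every tree has $\Lambda\le\phi_C(\Delta)$. By concavity, every model in $\mathcal M(R)$ then satisfies

$$g_{\rm exec}/\varepsilon\le\phi_C(g_{\rm relax}/\varepsilon)\le(C-1)\,g_{\rm relax}/\varepsilon.\tag{25}$$

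**Step 3: approaching the frontier.** Let $0<d<\log C$ and $e^d<c<C$. Step 1 provides a tree with root values $g_1,\Delta_1,W_1$ such that $g_1>c(1-e^{-\Delta_1})$ and $\Delta_1>d$.

Place a decision node above it. Give the tree prior probability

$$\theta=\frac{1-e^{-d}}{1-e^{-\Delta_1}}\in(0,1),$$

and give the remaining probability to a leaf of cost $W_1$. This does not enlarge the cost range. Both children have free value $W_1$, so $\pi^F$ equals the prior at the new root.

By (12), the new root has $\Delta=d$ and $g=\theta g_1>c(1-e^{-d})$. Thus $\Lambda>\phi_c(d)$. Letting $c\uparrow C$ shows that the first inequality of (25) is sharp at every $d\in(0,\log C)$.

Dividing by $d$ and letting $d\downarrow0$ gives $\mathsf K=C-1$. The function $\phi_C$ is continuous and has its maximum $C-1-\log C$ at $\log C$. This proves (6) and the identity in (7). The inequalities in (7) follow from (24). □

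### B.5 Proof of Theorem 5

Theorems 3 and 4 give $\mathsf K\le\mathsf G\le\cosh(R/2)-1$. Since $k\mapsto k-\log(1+k)$ is increasing, both inequalities in (8) follow.

Let $R\le1/10$. Every model in $\mathcal M(R)$ satisfies the hypothesis of Theorem 1 with $\lambda=1$ and $\sigma\le R$. By Theorem 2, the supremum of $S/\varepsilon^4$ over this class is $\kappa^2R^4/16$. The error in (2) is uniform, so we may take suprema:

$$\sqrt{\mathsf L(R)}=\frac{\kappa R^2}{\sqrt{128}}+O(R^3).$$

This is the second formula in (9). Since $\mathsf K=O(R^2)$, identity (7) gives $\mathsf L=\mathsf K^2/2+O(R^6)$. The first formula in (9) follows because $\kappa>0$.

Finally, (5) and $\mathsf G-1\le\mathsf K\le\mathsf G$ give $\mathsf K=\frac12e^{R/2}+O(R)$ as $R\to\infty$. Also $\mathsf K-\mathsf L=\log(1+\mathsf K)\le R/2$. This proves (10). □
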